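# On the order of the robustness radius for combinatorial optimization problems with noisy weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robustness radius of an optimal solution is the percentage level of perturbations up to which this solution keeps minimizing the worst-case relative regret. We study its size for problems with $n$ elements, assuming that the logarithms of the initial weights are independent and have bounded Fisher information. This covers arbitrary weights multiplied by independent lognormal errors of fixed variance. In this model the known lower bound on the radius can be of order $n^{-2}$. We prove that, with any fixed confidence, the radius is $\Omega(1/n)$ for every family of feasible solutions, and $\Omega(1/(\sqrt n\log n))$ for the spanning trees of every graph. Examples show that neither exponent can be improved within the model.

**Keywords:** robustness radius, minmax relative regret, smoothed analysis, minimum spanning tree, percolation.

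## 1. Introduction

In minmax relative regret optimization a solution is judged by its largest relative error over a set of scenarios. Libura (2009) considered the scenarios in which every weight deviates from its initial value by at most a fraction $\delta$, and asked how long an initially optimal solution remains the best choice as $\delta$ grows. For a unique optimum he bounded this *robustness radius* from below by $a/(2-a)$, where $a<1$ is the relative error of the second best solution. Below the radius, solving the nominal problem also solves the robust one. The latter is NP-hard already for spanning trees with equal initial weights, where it is equivalent to the problem with intervals $[0,1]$ treated by Averbakh and Lebedev (2004).

The gap $a$ is very small in large instances, and this paper asks how much more can be guaranteed for typical data. We follow the approach of smoothed analysis (Spielman and Teng, 2004). The feasible set is arbitrary, while the $n$ initial weights are independent and their logarithms have Fisher information at most $I$. For fixed $I$, Libura's bound can then be of order $n^{-2}$, and optimality itself can be lost at a level of order $n^{-1}$.

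For every feasible set we show that robustness is lost before a level $\delta\le1/2$ with probability $O(In^2\delta^2)$. For standard lognormal weights and $\delta\le 1/n$ this is tight up to a constant, and the order $1/n$ of the radius is attained even by binary matroids. Our main result is that spanning trees behave differently. In every graph the probability is $O(In\delta^2\log^2n)$, so the minimum spanning tree stays robust up to a level of order $1/(\sqrt{In}\log n)$. An example with beta-distributed weights shows that the exponent $1/2$ is best possible.

The closest earlier results concern the loss of optimality. Beier and Vöcking (2006) bound the gap between the two best solutions for random weights, and Röglin and Teng (2009) treat gaps among several best solutions. Friedlander (2026) bounds the lower tail of the stability radius under Gaussian noise by translating optimality cones. Our bound for the generic problem also uses translated cones, but combines two opposite translations so that the first-order terms cancel. Near-minimal spanning trees in lattice and Euclidean models are studied by Aldous et al. (2008). Our proof for trees adapts the two-cluster argument of Aizenman et al. (1987) from percolation theory, in a martingale form similar to that of Hutchcroft (2020). Chatterjee and Sen (2017) used estimates of this kind in central limit theorems for minimum spanning trees.

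Section 2 gives the definitions and two deterministic lemmas. Section 3 introduces the random model and treats the generic problem. Section 4 is devoted to spanning trees, Section 5 to the examples, and Section 6 to open questions.

## 2. The accuracy function and the robustness radius

Let $E$ be a set of $n$ elements with initial weights $c^o(e)>0$, and let $\mathcal F$ be a nonempty family of nonempty subsets of $E$. Write $w(c,X)=\sum_{e\in X}c(e)$, $w(X)=w(c^o,X)$ and $v(c)=\min_{X\in\mathcal F}w(c,X)$. A *scenario* at level $\delta\in[0,1)$ is a vector $c$ with $|c(e)-c^o(e)|\le\delta c^o(e)$ for all $e$. Throughout,

$$t=\frac{1+\delta}{1-\delta},\qquad s=t-1,\qquad \tau=\ln t .$$

Note that $2\delta\le\tau\le3\delta$ for $\delta\le1/2$.

The *accuracy function* $a(X,\delta)$ is the maximum of $w(c,X)/v(c)-1$ over the scenarios at level $\delta$. A formula of Libura (1999), stated as (7) in Libura (2009), gives

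$$a(X,\delta)=\max_{Y\in\mathcal F}\frac{t\,w(X\setminus Y)-w(Y\setminus X)}{w(Y)}=\max_{Y\in\mathcal F}\frac{w(X)+s\,w(X\setminus Y)}{w(Y)}-1.\tag{1}$$

A solution $X$ is *robust* at level $\delta$ if $a(X,\delta)$ equals $z(\delta)=\min_{Y\in\mathcal F}a(Y,\delta)$. For a solution $X^o$ optimal under $c^o$, define the *robustness radius*

$$r=\sup\{\delta\in[0,1):\ X^o\text{ is robust at every level in }[0,\delta]\}.$$

The formal definition in Libura (2009) takes the supremum $r^r$ of all levels at which $X^o$ is robust, although the proofs there bound $r$. Since $r\le r^r$, our lower bounds hold for both. Chassein and Goerigk (2018) discuss this distinction for absolute regret.

Following Yaman et al. (2001), call a solution *weak* at level $\delta$ if it is optimal in some scenario at this level. The next fact is standard.

**Lemma 1.** *Let $\mathcal F'\subseteq\mathcal F$ contain all solutions weak at level $\delta$, and let $\delta'\le\delta$. Replacing $\mathcal F$ by $\mathcal F'$ changes neither $z(\delta')$ nor $a(X,\delta')$ for $X\in\mathcal F'$.*

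*Proof.* The value $v(c)$ is unchanged in every scenario, and hence so are the accuracy functions. For $X\in\mathcal F$, let $c^X$ be the scenario at level $\delta$ with the lowest weights on $X$ and the highest weights elsewhere. For every $Y$ and every scenario $c$,

$$w(c,X)-w(c,Y)\ge w(c^X,X)-w(c^X,Y).\tag{2}$$

If $Y$ is optimal for $c^X$, then $Y$ is weak, and by (2) it is no worse than $X$ in any scenario. Thus $z(\delta')$ is unchanged. ■

By (2), $X$ is weak if and only if it is optimal for $c^X$.

Write $\bar X=E\setminus X$ and $\rho=1+a(X^o,\delta)$. By (1), $1\le\rho\le t$.

**Lemma 2.** *The solution $X^o$ is robust at level $\delta$ if and only if it minimizes over $\mathcal F$ the function*

$$\Psi(X)=\max_{Y\in\mathcal F}\{\rho\,w(\bar Y)+s\,w(\bar Y\setminus\bar X)\}-w(\bar X).$$

*Proof.* We have

$$\Psi(X)+(1-\rho)w(E)=\max_{Y\in\mathcal F}\{w(X)+s\,w(X\setminus Y)-\rho\,w(Y)\}.$$

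By (1), the right side is zero for $X=X^o$, and is negative exactly when $a(X,\delta)<a(X^o,\delta)$. ■

## 3. A bound for the generic problem

In this section and the next, the *log-weights* $u_e=\ln c^o(e)$ are independent. Each has a locally absolutely continuous density $f_e$ satisfying

$$\int_{\{f_e>0\}}\frac{f_e'(x)^2}{f_e(x)}\,dx\le I.\tag{3}$$

The densities may differ from element to element. For example, arbitrary positive weights multiplied by $\exp(\sigma Z_e)$, with independent standard normal $Z_e$, satisfy (3) with $I=\sigma^{-2}$. Independent exponential weights with arbitrary means satisfy it with $I=1$.

Almost surely the weights are distinct and $X^o$ is unique. We use the following standard consequences of (3): $\int|f_e'|\le\sqrt I$, $f_e(\pm\infty)=0$, and $\sqrt{f_e}$ is locally absolutely continuous with $\int((\sqrt{f_e})')^2\le I/4$.

**Example 1.** Consider the spanning trees of a path in which every edge is doubled, with standard normal log-weights. The smallest difference between the weights of two parallel edges is of order $1/n$, while $v(c^o)$ is of order $n$. Hence the bound $a/(2-a)$ is of order $n^{-2}$. The accuracy radius, that is, the level up to which $X^o$ is optimal in all scenarios, is of order $n^{-1}$.

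**Theorem 1.** *For independent log-weights satisfying (3), every family $\mathcal F$ and every $\delta\in(0,1)$,*

$$\Pr(r<\delta)\le\tfrac13\,I\,n^2\tau^2 .$$

*Proof.* Let $N$ be the number of solutions weak at level $\delta$. We first show that $N\le2$ implies $r\ge\delta$. By Lemma 1 it suffices to consider $\mathcal F=\{X^o,Y\}$. Put $p=w(X^o\setminus Y)$ and $q=w(Y\setminus X^o)$, so that $p\le q$. At every level, (1) gives

$$a(X^o,\delta)=\frac{\max\{0,tp-q\}}{w(Y)}\le\frac{tq-p}{w(X^o)}=a(Y,\delta).$$

It remains to bound $\Pr(N\ge3)$. Let $\Gamma_X\subseteq\mathbb R^E$ be the set of log-weight vectors for which $X$ is optimal. These sets partition $\mathbb R^E$ up to a null set. Put $\chi^X_e=1$ for $e\in X$ and $\chi^X_e=-1$ otherwise. A common scaling of the weights preserves optimality, so $N$ counts the solutions with $u-\frac\tau2\chi^X\in\Gamma_X$.

Let $N'$ count the solutions with $u+\frac\tau2\chi^X\in\Gamma_X$. If $N=1$, the only weak solution is optimal in every scenario, and so $N'\ge1$. Therefore

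$$\mathbf 1\{N\ge3\}\le N+N'-2.\tag{4}$$

Define $f_e^{\pm}(x)=\frac12\big(f_e(x+\frac\tau2)\pm f_e(x-\frac\tau2)\big)$. Then $f_e^+$ is a density, and $\int|f_e^-|\le\beta:=\tau\sqrt I/2$. A change of variables gives

$$\mathbb E(N+N')=\sum_{X\in\mathcal F}\int_{\Gamma_X}\Big[\prod_e(f_e^++\chi_e^Xf_e^-)(x_e)+\prod_e(f_e^+-\chi_e^Xf_e^-)(x_e)\Big]dx .$$

Expand both products. Terms with an odd number of factors $f_e^-$ cancel. Terms with no such factor do not depend on $X$ and contribute exactly $2$. Bounding the remaining terms by their absolute values, we obtain from (4)

$$\Pr(N\ge3)\le2\sum_{j\ge1}\binom n{2j}\beta^{2j}\le2(\cosh n\beta-1).$$

For $n\beta\le1$ this is at most $\frac43n^2\beta^2=\frac13In^2\tau^2$. For $n\beta>1$ the asserted bound exceeds $1$. ■

## 4. A bound for the minimum spanning tree problem

Let $G=(V,E)$ be a connected loopless graph with $n\ge3$ edges, where parallel edges are allowed. Let $\mathcal F$ be its family of spanning trees and let $T=X^o$. Counting weak solutions is no longer enough: in Example 1 their number is exponential in $n\delta$ when $\delta\gg1/n$.

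For $g\notin T$, let $P_g$ be the path in $T$ between the ends of $g$. Call $g$ a *replacement* of each edge $d\in P_g$. Then $u_d<u_g$. Let $D$ be the event that some $d\in T$ has two replacements with log-weights at most $u_d+\tau$.

**Lemma 3.** *If $D$ does not occur, then $r\ge\delta$.*

*Proof.* The hypothesis persists when $\delta$ decreases, so it suffices to prove robustness at level $\delta$. For $g\notin T$ put $S_g=\{d\in P_g:u_g\le u_d+\tau\}$. By hypothesis these sets are disjoint. Let $\mathcal F'$ be the family of sets obtained from $E$ by deleting exactly one edge from each group $S_g\cup\{g\}$.

Every member of $\mathcal F'$ is a spanning tree. Indeed, it arises from $T$ by exchanging edges $d_i\in S_{g_i}$ for distinct edges $g_i$. Perform the exchanges in order of decreasing $u_{g_i}$. If a previously removed edge $d_j$ lay on $P_{g_i}$, then $u_{g_i}\le u_{g_j}\le u_{d_j}+\tau$ would give $d_j\in S_{g_i}\cap S_{g_j}$. So $P_{g_i}$ is intact when $g_i$ is inserted, and each exchange yields a tree.

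Every weak tree $Y$ belongs to $\mathcal F'$. By the symmetric exchange property (Brualdi, 1969), for each $g\in Y\setminus T$ there is $d\in T\setminus Y$ such that $T-d+g$ and $Y-g+d$ are both trees. The first condition gives $d\in P_g$. The second gives $c(g)\le c(d)$ in a scenario where $Y$ is optimal, so $d\in S_g$. The map $g\mapsto d$ is injective because the sets $S_g$ are disjoint. It is therefore a bijection onto $T\setminus Y$, and $Y\in\mathcal F'$.

By Lemma 1 we may work with $\mathcal F'$. There $\Psi$ is a sum over the groups, and deleting $d$ from the group of $g$ contributes

$$\psi_g(d)=\max_{e\in S_g\cup\{g\}}\big(\rho+s\,\mathbf 1\{e\ne d\}\big)c^o(e)-c^o(d).$$

The edge $g$ is the heaviest in its group. Hence for $d\ne g$,

$$\psi_g(d)=(\rho+s)c^o(g)-c^o(d)\ge(\rho+s-1)c^o(g)\ge\psi_g(g).$$

Thus $T$ minimizes $\Psi$, and Lemma 2 applies. ■

We now estimate $\Pr(D)$. Multiplying all log-weights and $\tau$ by $\sqrt I$ leaves $D$ unchanged, so **in Lemmas 4–6 we take $I=1$**.

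Let $F_e$ be the distribution function of $u_e$, and let $h_e=f_e/(1-F_e)$ be its hazard rate. We read $0/0$ as $0$. By continuity, $f_e$ vanishes wherever $F_e\in\{0,1\}$. Define

$$\xi_e(x)=\begin{cases}h_e(x)&\text{if }u_e\ge x,\\ -f_e(x)/F_e(x)&\text{if }u_e<x.\end{cases}$$

Call $e$ *regular* if $f_e(u_e)\le4f_e(x)$ for all $x\in[u_e,u_e+\tau]$.

**Lemma 4.** *For every edge $e$ the following hold.*

(i) *The edge $e$ fails to be regular with probability at most $\tau^2$.*

(ii) *For every fixed $x$, $\mathbb E\,\xi_e(x)=0$ and $\mathbb E\,\xi_e(x)^2\le1$.*

(iii) *There is a function $\omega_e$ of $u_e$ with $\mathbb E\,\omega_e\le9$ such that, almost surely, $1+\xi_e(x)^2\le\omega_e$ for all $x$.*

*Proof.* (i) Put $\phi=\sqrt{f_e}$. If $e$ is not regular when $u_e=y$, then $\phi(y)\le2\int_y^{y+\tau}|\phi'|$. Hence $f_e(y)\le4\tau\int_y^{y+\tau}(\phi')^2$. Integration over such $y$ gives at most $4\tau^2\int(\phi')^2\le\tau^2$.

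(ii) The variable $L=-f_e'(u_e)/f_e(u_e)$ has mean zero and second moment at most $1$. Its conditional expectation given $\mathbf 1\{u_e<x\}$ is $\xi_e(x)$.

(iii) Let $L^*$ be the nonincreasing rearrangement of $|L|$ on $(0,1)$, and put $\Lambda(p)=p^{-1}\int_0^pL^*$. The function $\Lambda$ is nonincreasing, and Hardy's inequality gives $\int_0^1\Lambda^2\le4\int_0^1(L^*)^2\le4$. The conditional mean of $|L|$ on an event of probability $p$ is at most $\Lambda(p)$.

The variable $U=F_e(u_e)$ is uniform on $(0,1)$. If $u_e<x$, then $|\xi_e(x)|\le\Lambda(F_e(x))\le\Lambda(U)$. If $u_e\ge x$, then likewise $|\xi_e(x)|\le\Lambda(1-U)$. Take $\omega_e=1+\Lambda(U)^2+\Lambda(1-U)^2$. ■

For $g\in T$, let $A_g$ and $B_g$ be the two components that Kruskal's algorithm joins by $g$, named so that $A_g$ has no more vertices than $B_g$. They are components of the graph formed by all edges lighter than $g$. Let $J_g$ be the set of the other edges between $A_g$ and $B_g$, and put

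$$H_g=\sum_{e\in J_g}h_e(u_g).$$

**Lemma 5.** $\displaystyle\Pr(D)\le n\tau^2+8\tau^2\,\mathbb E\sum_{g\in T}H_g^2 .$

*Proof.* For distinct edges $d,e,g$ and a number $x$, form the graph on $V$ of all edges outside $\{d,e,g\}$ with log-weight below $x$. Let $\Pi_{deg}(x)$ be the event that $d,e,g$ all join the same two distinct components of this graph. For fixed $x$, this event is independent of $(u_d,u_e,u_g)$.

Suppose $D$ occurs at $d\in T$, and let $e,g$ be the two lightest replacements of $d$, so that $u_d<u_e<u_g\le u_d+\tau$. The only edges lighter than $g$ in the cut defined by $T-d$ are $d$ and $e$. The paths $P_e$ and $P_g$ contain $d$ and consist of edges lighter than $g$. Hence $\Pi_{deg}(u_g)$ occurs.

By the definition of regularity,

$$\Pr(e\text{ is regular and }x-\tau\le u_e\le x)\le4\tau f_e(x).$$

Conditioning on $u_g=x$ and using Lemma 4(i), we obtain

$$\Pr(D)\le n\tau^2+16\tau^2\sum_g\sum_{\{d,e\}}\int f_g(x)\Pr(\Pi_{deg}(x))\,f_d(x)f_e(x)\,dx,$$

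where the inner sum is over unordered pairs of distinct edges other than $g$.

Now $f_d(x)f_e(x)=h_d(x)h_e(x)\Pr(u_d\ge x,\,u_e\ge x)$. Given $u_g=x$, the event $\Pi_{deg}(x)\cap\{u_d,u_e\ge x\}$ says precisely that $g\in T$ and $d,e\in J_g$. The double sum therefore equals

$$\mathbb E\sum_{g\in T}\ \sum_{\{d,e\}\subseteq J_g}h_d(u_g)h_e(u_g)\le\frac12\,\mathbb E\sum_{g\in T}H_g^2.\qquad■$$

The sum $H_g$ has nonnegative terms, but it is also the difference of the final values of two martingales. This is the idea taken from Aizenman et al. (1987), and it is the source of the square root.

**Lemma 6.** $\displaystyle\mathbb E\sum_{g\in T}H_g^2\le1296\,n\ln^2n .$

*Proof.* *Step 1: explorations.* Fix any edge $g\in E$, and call another edge *open* if it is lighter than $g$. For $i=1,2$, let $K_i$ be the set of edges other than $g$ that have an end in the open component of the $i$th end of $g$. Attach to $g$ the four random sets

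$$K_1,\qquad K_2,\qquad K_1\setminus K_2,\qquad K_2\setminus K_1 .$$

Each such set $K$ has the following property. Given $u_g$, the states (open or not) of edges can be examined one at a time, so that the next edge and its membership in $K$ are determined by the states already seen. For $K_1$, repeatedly examine a new edge incident with the known part of the first component. For $K_2\setminus K_1$, finish this exploration and then explore from the second end. The edges examined in the second phase are exactly those of $K_2\setminus K_1$. The other two cases are symmetric.

For a set $K$ attached to $g$, put

$$M_K=\sum_{e\in K}\xi_e(u_g),\qquad Q_K=1+\sum_{e\in K}\big(1+\xi_e(u_g)^2\big).$$

Let $R$ be the maximum of $M_K^2/Q_K$ over all $4n$ attached sets.

*Step 2: a bound on $R$.* We claim that for every edge $d$,

$$\mathbb E(R\mid u_d)\le9\ln n.\tag{5}$$

We use the standard method for self-normalized sums (de la Peña et al., 2004; Bercu and Touati, 2008). Define $M_K'$, $Q_K'$ and $R'$ as above, omitting the term $e=d$ wherever it occurs. If $d\in K$, the Cauchy–Schwarz inequality gives

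$$M_K^2\le\big(M_K'^2/Q_K'+1\big)\big(Q_K'+\xi_d(u_g)^2\big).$$

Hence $R\le R'+1$.

For every real $y$ we have $\exp(y-y^2/2)\le1+y+y^2/2$. By Lemma 4(ii), for all real $\theta$ and $x$,

$$\mathbb E\exp\Big(\theta\xi_e(x)-\frac{\theta^2}2\big(1+\xi_e(x)^2\big)\Big)\le1 .$$

Condition on $u_d$ and $u_g$, where possibly $d=g$. The states of the other edges remain independent, and $\xi_e(u_g)$ depends only on the state of $e$. Applying the last inequality successively along the exploration gives

$$\mathbb E\big[\exp\big(\theta M_K'-\theta^2(Q_K'-1)/2\big)\,\big|\,u_d,u_g\big]\le1 .$$

Average over a standard normal $\theta$. It follows that

$$W_K=(Q_K')^{-1/2}\exp\big(M_K'^2/(2Q_K')\big)$$

satisfies $\mathbb E(W_K\mid u_d)\le1$. By Lemma 4(iii),

$$R'\le2\ln\sum_KW_K+\ln\Big(1+\sum_{e\ne d}\omega_e\Big).$$

Jensen's inequality now gives $\mathbb E(R\mid u_d)\le1+2\ln(4n)+\ln(9n)$. This is at most $9\ln n$ for $n\ge3$, which proves (5).

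*Step 3: summation over the tree.* For $g\in T$ we have $J_g=K_1\cap K_2$, and no edge of $J_g$ is open. Suppose that $K_1$ corresponds to $A_g$, the other case being symmetric. Then $H_g=M_{K_1}-M_{K_1\setminus K_2}$, and so

$$H_g^2\le4R\,Q_{K_1}\le4R\sum_{e\text{ has an end in }A_g}\omega_e .$$

Here the term $\omega_g\ge1$ accounts for the initial $1$ in $Q_{K_1}$.

Whenever a vertex lies in $A_g$, the size of its component at least doubles when $g$ is added. It therefore lies in at most $\log_2(n+1)\le2\ln n$ of the sets $A_g$. Each edge has two ends, so

$$\sum_{g\in T}H_g^2\le16\ln n\sum_{d\in E}\omega_dR .$$

Finally, $\mathbb E(\omega_dR)\le81\ln n$ by (5) and Lemma 4(iii). ■

**Theorem 2.** *For the minimum spanning tree problem in any connected loopless graph with $n\ge3$ edges, independent log-weights satisfying (3), and every $\delta\in(0,1)$,*

$$\Pr(r<\delta)\le11000\,I\,n\,\tau^2\ln^2n .$$

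*Proof.* Combine Lemmas 3, 5 and 6, and undo the scaling by $\sqrt I$. ■

In particular, for lognormal errors with $\sigma\le1$ and any fixed confidence, the radius is $\Omega(\sigma/(\sqrt n\ln n))$. This holds uniformly over all graphs and all underlying weights. The hypothesis of Lemma 3 can be checked in polynomial time, so robustness can also be certified with this confidence.

## 5. Tightness of the bounds

We begin with the generic problem. Call an exchange of one element for another *close* if both log-weights lie in $[-0.01,0.01]$ and differ by at most $\tau/10$.

**Lemma 7.** *Let $0<s\le1$ and $X,Y\in\mathcal F$. Suppose that every weak solution equals $X$ or arises from $X$ by one close exchange. Suppose also that $Y$ arises from $X^o$ by two close exchanges involving four distinct elements. Then $X^o$ is not robust at level $\delta$, and $r<\delta$.*

*Proof.* In a close exchange of $d$ for $e$, both weights lie in $[0.99,1.02]$, and their ratio is at most $t^{1/10}\le1+s/10$. Hence

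$$0.89\,s\le t\,c^o(d)-c^o(e)\le1.23\,s .$$

Also $w(Y)\le1.1\,v(c^o)$. By (1) and Lemma 1,

$$a(X,\delta)\le\frac{1.23\,s}{v(c^o)}<\frac{1.78\,s}{1.1\,v(c^o)}\le a(X^o,\delta).$$

By continuity, the strict inequality persists slightly below $\delta$. ■

Let $y_1<\dots<y_{2k}$ be an ordered sample of independent standard normal variables. Let $\Delta_1,\dots,\Delta_5$ be the consecutive gaps between $y_{k-2},\dots,y_{k+3}$. Call the sample *central* if these six values lie in $[-0.01,0.01]$.

**Lemma 8.** *There is $\kappa_0>0$ such that for all sufficiently large $k$ and every box $B\subseteq[0,3]^5$, the sample is central and has $(k\Delta_1,\dots,k\Delta_5)\in B$ with probability at least $\kappa_0\operatorname{vol}(B)$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. The six values have joint density

$$\frac{(2k)!}{((k-3)!)^2}\big[\Phi(y_{k-2})(1-\Phi(y_{k+3}))\big]^{k-3}\prod_{i=k-2}^{k+3}\Phi'(y_i).$$

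By Stirling's formula the first factor is of order $4^kk^{11/2}$. If $|y_{k-2}|\le k^{-1/2}$ and all $\Delta_i\le3/k$, then the sample is central for large $k$, and the bracket equals $\frac14-O(1/k)$. The density is then at least a constant times $k^{11/2}$. The part of this region corresponding to $B$ has volume $2k^{-11/2}\operatorname{vol}(B)$. ■

**Theorem 3.** *Let the log-weights be independent and standard normal, so that $I=1$. There is $\kappa>0$ such that the following hold for all sufficiently large $n$ divisible by $4$.*

(i) *Some family on $n$ elements satisfies $\Pr(r<\delta)\ge\kappa n^2\delta^2$ for all $\delta\in(0,1/n]$.*

(ii) *The bases of some binary matroid on $n$ elements satisfy $\Pr(r<1/n)\ge\kappa$.*

*Proof.* (i) Let $n=4k$. Split $E$ into sets $E_1,E_2$ of size $2k$, and colour $k$ elements of each red. The *parity* of a subset of $E_i$ is the parity of its number of red elements. A feasible solution consists of $k$ elements from each $E_i$, with one restriction: it is forbidden that the first part is even and the second is odd.

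Let $A_i$ consist of the $k$ lightest elements of $E_i$. Let $A_i'$ arise from $A_i$ by exchanging the $k$th lightest element for the next one. For $i=1,2$, require that:

- the sample in $E_i$ is central, with $\Delta_2,\Delta_4\in[2/k,3/k]$ and $\Delta_3\le\tau/10$;
- $A_i$ is even and $A_i'$ is odd.

By Lemma 8, the first requirement has probability at least $\kappa_0k\tau/10$. The second depends only on the order of the elements, so it is independent of the first. It has probability at least $1/4$: the two middle elements differ in colour with probability at least $1/2$, and transposing them then reverses the parities. Thus all requirements hold with probability at least a constant times $n^2\delta^2$.

Suppose they hold. Since $\Delta_2,\Delta_4>\tau$, in every scenario both $A_i$ and $A_i'$ are strictly lighter than every other $k$-subset of $E_i$. Any other part of a feasible solution can therefore be improved without changing its parity. So all weak solutions are among

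$$X^o=A_1\cup A_2,\qquad X=A_1'\cup A_2,\qquad Y=A_1'\cup A_2',$$

the fourth combination being forbidden. Lemma 7 applies.

(ii) Now let $n=2k$ and $\delta=1/n$, so that $1/k\le\tau<2/k$. Assign to the elements independent uniform vectors in $GF(2)^k$, independently of the weights. By Lemma 8, with probability bounded away from zero the sample is central, $\Delta_1,\Delta_5\in[2/k,3/k]$, and $\Delta_2,\Delta_3,\Delta_4\le\tau/30$.

Given the weights, the vectors of the $k-2$ lightest elements are linearly independent with probability at least $3/4$. Given this, with probability $6/256$ the next four elements $e_1,e_2,e_3,e_4$ have images $x,y,x,x+y$ in the quotient by their span, for some basis $x,y$ of this quotient.

In that case the greedy algorithm shows that every weak basis consists of the $k-2$ lightest elements and a pair from $\{e_1,\dots,e_4\}$ other than $\{e_1,e_3\}$. The basis $X^o$ uses $\{e_1,e_2\}$. Lemma 7 applies with $X$ using $\{e_2,e_4\}$ and $Y$ using $\{e_3,e_4\}$. By averaging, some fixed assignment of vectors has the required property. ■

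We turn to spanning trees. A *theta graph* consists here of three internally disjoint paths of $k\ge2$ edges with common ends. Let $G_{m,k}$ be a chain of $m$ theta graphs, consecutive ones sharing one vertex. It is a simple series-parallel graph with $n=3mk$ edges.

**Theorem 4.** *For every $\varepsilon>0$ there is an integer $m$ with the following property. Let $k\ge2$ and $1\le\alpha\le3$, and let the edge weights of $G_{m,k}$ be independent, with*

$$\Pr(c^o(e)\ge1-x)=x^\alpha\qquad(0\le x\le1).\tag{6}$$

*Then, with probability at least $1-\varepsilon$, the minimum spanning tree satisfies*

$$r\le r^r\le3m\,n^{-1/\alpha}.$$

*Proof.* Put $\gamma=k^{-1/\alpha}/5$. Call an edge *heavy* if its weight is at least $1-\gamma$, and *light* if its weight is at most $1-5\gamma$. Call a theta graph *good* if its three paths contain respectively $2,1,1$ heavy edges, all its other edges are light, and its heaviest edge lies on the first path. This has probability

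$$\frac12\binom k2k^2\Big(\frac{5^{-\alpha}}k\Big)^4\Big(1-\frac1k\Big)^{3k-4}\ge p_0:=\frac{5^{-12}\exp(-3)}8 .$$

Choose $m$ with $(1-p_0)^m\le\varepsilon$. Since $4\gamma\le3m\,n^{-1/\alpha}$, it suffices to show that one good theta graph makes $T$ non-robust at every level $\delta>4\gamma$.

In a good theta graph, let $d_1,d_2$ be the heavy edges of the first path, with $d_1$ the heavier. Let $e,g$ be the other two heavy edges, with $e$ the heavier. A spanning tree omits from each theta graph two edges lying on different paths, and $T$ omits $d_1$ and $e$. Let $X$ omit $e$ and $g$ instead, and agree with $T$ elsewhere.

The function $\Psi$ is a sum over the theta graphs, so we need only compare the terms of this one. Put $\mu=\rho+s$, and note that $1\le\mu\le1+2s$. Choosing $Y$ to omit $d_2$ and $g$ shows that the term of $T$ is at least $2\mu(1-\gamma)-2$.

For the term of $X$, one of the two edges omitted by any $Y$ lies outside the first path. This edge is either light or also omitted by $X$, so it contributes at most $\max\{\mu(1-5\gamma),\mu-s\}$. The other edge contributes at most $\mu$. The term of $X$ is thus at most $2\mu-\min\{5\gamma\mu,s\}-2(1-\gamma)$. Consequently,

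$$\Psi(T)-\Psi(X)\ge\min\{5\gamma\mu,s\}-2\gamma(\mu+1).$$

We have $5\gamma\mu>2\gamma(\mu+1)$ because $\mu\ge1$. For $\delta>4\gamma$ we also have $2\gamma(\mu+1)\le4\gamma t<\delta t\le s$. The difference is therefore positive, and Lemma 2 completes the proof. ■

For $\alpha>2$, the log-weights in (6) have density $\alpha\exp(x)(1-\exp(x))^{\alpha-1}$ on $x<0$. Direct integration gives (3) with $I=\alpha/(\alpha-2)$. Theorem 4 thus limits improvements of Theorem 2 in three ways.

- Taking $\alpha>2$ fixed and close to $2$ rules out a guarantee of order $n^{-\theta}$ for any $\theta<1/2$. This holds even for identically distributed weights, with a constant that may depend on their distribution.
- Taking $\alpha=2+1/\ln n$ gives $I=1+2\ln n$ and $r^r=O(n^{-1/2})$. The guarantee $\Omega(1/(\sqrt{In}\ln n))$ is then attained within a factor $O(\ln^{3/2}n)$.
- Taking $\alpha=1$ gives uniform weights and $r^r=O(1/n)$. So assumption (3) cannot be replaced in Theorem 2 by boundedness of the densities, the assumption of Beier and Vöcking (2006).

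## 6. Conclusions

For independent log-weights of bounded Fisher information, the best general guarantee for the robustness radius $r$ is of order $n^{-1}$. For spanning trees it is $n^{-1/2+o(1)}$, under either definition of the radius. The bound based on the second best solution can be of order $n^{-2}$ in both settings. By Theorem 3(ii), the square-root behaviour of trees does not follow from their matroid structure.

Several questions remain open. We do not know whether the logarithm in Theorem 2 is needed, or whether the exponent $1/2$ can be improved for lognormal errors in particular. Theorem 3 concerns the first loss of robustness, and does not exclude its return at a higher level. Finally, it would be interesting to know whether a square-root bound holds for shortest paths in arbitrary graphs.
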